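# Training the First Layer Can Undo Depth Separation in Multilayer Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Zhou and Ge (2023) proved that a three-layer mean-field network, trained in both hidden layers, learns $\mathrm{ReLU}(1-\|x\|)$ in polynomial time. We show that on other radial targets, training the first layer can destroy the advantage of depth. We construct a smooth radial target and an initialization from which training only the output weights reaches loss $\varepsilon=1/\mathrm{poly}(d)$ in time $O(1/\varepsilon)$, while infinite-width gradient flow on all the weights needs time $e^{\Omega(d)}$. A short head start of the first layer folds the hidden feature, and no later choice of learning rates unfolds it in subexponential time. The obstruction is generic among non-monotone radial targets, and a gap exponential in a power of $1/\varepsilon$ persists at polynomial width.

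## 1 Introduction

Radial functions are the standard evidence that three layers are more expressive than two (Eldan & Shamir, 2016; Daniely, 2017; Safran et al., 2019). They are also easy to learn with three layers, because a random first layer already computes a function of $\|x\|$. Safran & Lee (2022) exploited this with a frozen hidden layer. Ren et al. (2023) trained that layer too, and showed for their target and network that training preserves the feature.

One would like this to be a general principle: if the initial feature suffices to learn a radial target quickly, then letting the feature move should cost at most a polynomial factor. We prove that the cost can be exponential. Our example has exact gradients and infinite width, and its target has a representation of constant norm.

We describe the network and the result below, and state the formal theorems in Section 2. Section 3 finds a barrier in the infinite-width landscape. Section 4 shows that gradient flow ends up on the wrong side of it.

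### 1.1 Multi-layer Mean-field Framework

Ren et al. (2023) write a three-layer network as $f=g\circ F$. Here $F$ and $g$ are two-layer mean-field networks, called the first and second layer. As in their theorem, the hidden feature $F(x)$ will be a scalar.

**Learner network.** With $\sigma$ the ReLU, let
$$F(x)=\mathbb E_{\xi\sim\nu_1}\,a_1(\xi)\,\sigma\big(w_1(\xi)\cdot(x,1)\big),\qquad g(z)=\mathbb E_{\zeta\sim\nu_2}\,a_2(\zeta)\,\sigma\big(w_2(\zeta)\cdot(z,1)\big).\tag{1}$$
At infinite width, $\nu_1$ and $\nu_2$ are the standard Gaussians on $\mathbb R^{d+1}$ and $\mathbb R^2$. At finite width, they are the empirical measures of $m_1$ and $m_2$ independent Gaussian samples. Put $m=\min(m_1,m_2)$, which may be $\infty$. We initialize at
$$w_1=\xi,\qquad a_1=1,\qquad w_2=\zeta,\qquad a_2=2\zeta_1.\tag{2}$$
At infinite width this gives $g_0(z)=z$ and $F_0(x)=\sqrt{(1+\|x\|^2)/2\pi}$. Every radial target is therefore a function of the initial feature.

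The learner of Ren et al. has $a_1=\|w_1\|$, $a_2=1$ and no first-layer bias. We leave the weights free, as in their general framework, and include the bias. The bias matters: without it, a radial $F$ is forced to be a multiple of $\|x\|$. Our example shows what can happen once the architecture no longer protects the feature.

### 1.2 Main Result and Our Techniques

**Theorem 1.1 (Main result, informal).** *There are a radial target with bounded first and second derivatives, an accuracy $\varepsilon=1/\mathrm{poly}(d)$, and a polynomial rescaling of (2) with the following properties at infinite width. Training only $a_2$ reaches loss $\varepsilon$ in time $O(1/\varepsilon)$. Gradient flow on all the weights needs time $e^{\Omega(d)}$.*

*For any finite widths $m_1,m_2\ge d$, the same holds with $\varepsilon=1/\mathrm{polylog}(d)$ and the lower bound $d^{\Omega(1)}$.*

The target is a parabola in $\|x\|$ plus a small ripple that is odd about the vertex. When the first layer is fast, it fits the parabola by itself. The feature is then *folded*: it takes the same value at two mirror radii. The ripple has opposite signs at these radii, so no outer function can fit it. The first layer cannot fit it either, because it is a two-layer network.

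The main difficulty is to show that the feature never unfolds. The usual argument, that good solutions have large norm, is unavailable because a good solution lies near the initialization. Continuity shows that during unfolding the feature must identify two points with different labels. But two points have measure zero, and a general feature could unfold one small piece at a time at negligible cost.

We rule this out with the mechanism behind depth separation itself. A radial two-layer network of norm $e^{cN}$ is essentially a polynomial of degree $N$ in the radius. For such features we prove that identifying *any* two points with substantially different labels costs at least $1/\mathrm{poly}(N)$ in mean square, whatever the outer function is. Once the loss is below this barrier, the fold is locked in.

### 1.3 Related Works

**Algorithmic depth separation.** Besides the two works above, the closest is Nichani et al. (2023). They show that layerwise training learns a low-frequency part of the target as its feature, and succeeds when the target is a function of that part. Their bound already suggests that this feature may be insufficient if it is then frozen. We show that continuing to train all the layers does not repair it.

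**Lower bounds for training.** Global convergence theorems for mean-field networks (Chizat & Bach, 2018; Pham & Nguyen, 2021) are qualitative. Wojtowytsch & E (2020) and Safran & Lee (2022) obtain time lower bounds by limiting the growth of the weights. We borrow that step, but their targets have no small approximating network. The lower bounds of Abbe & Boix-Adserà (2022) use only the equivariance of the algorithm, so they do not distinguish our two schedules. Lemma 3.1 is a variant of the low-degree principle of Daniely (2017); see also Bortolotto et al. (2026).

**Harmful feature learning.** Kumar et al. (2022) prove that fine-tuning a linear network can distort good features and increase the out-of-distribution error. Boursier & Flammarion (2026) study slow inner layers as a remedy, and Imai et al. (2026) study a first layer that loses its alignment with a teacher. To our knowledge, no earlier result shows that training a sufficient feature slows the minimization of the population loss from polynomial to exponential time.

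**Loss landscapes.** Spurious valleys and disconnected minima are known when the data are chosen according to the width (Venturi et al., 2019; Kuditipudi et al., 2019). Nguyen (2021) separates components by a sign invariant, as we do. Our barrier holds at infinite width, and we prove that training is caught behind it.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm over inputs or neurons. A radial function is identified with its profile in $r=\|x\|$. The average of $F$ over the sphere through $x$ is $\tilde F(x)$. Constants $c,C>0$ may change between lines. They may depend on the polynomial $V$ and the chart introduced below, but not on $N$, $d$, the widths or the learning rates.

**Target Function and Input Distribution.** The input is $x=ru$, with $r$ uniform on $[1,3]$ and $u$ independent and uniform on $\mathbb S^{d-1}$. For an integer $N$, set
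$$\gamma=N^{-30},\qquad M=2\pi N^4,\qquad f_N(r)=(r-2)^2+\gamma\sin\big(M(r-2)\big).$$
The loss for a target $f_*$ is $\mathcal L=\frac12\|f-f_*\|_2^2$. For $f_*=f_N$, the parabola alone has loss $\gamma^2/4$.

We call $N$ *admissible* if $N\le d$ at infinite width, or $N\le\log\min(m,d)$ at finite width.

**Training Algorithm and Main Result.** Each block $\theta\in\{a_1,w_1,a_2,w_2\}$ follows
$$\dot\theta=-\eta_\theta(t)\nabla_\theta\mathcal L.$$
The gradient is taken in $L^2$ over neurons, and the rates $\eta_\theta\ge0$ are locally bounded. Like Ren et al., we assume that the flow exists. At infinite width we take it to respect the rotational symmetry, which is automatic if it is unique. Then $F$ stays radial. Any convention $\sigma'(0)\in[0,1]$ is allowed.

The *clock* of a block is $H_\theta(t)=\int_0^t\eta_\theta$, and $H=\max_\theta H_\theta$. Since $\dot{\mathcal L}=-\sum_\theta\eta_\theta\|\nabla_\theta\mathcal L\|_2^2$, the loss is non-increasing, and Cauchy–Schwarz gives
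$$\|\theta(t)-\theta(0)\|_2^2\le\mathcal L(0)\,H_\theta(t).\tag{3}$$

A schedule gives the first layer a *head start* $\Lambda$ if, at some time $t_1$, the clock of $a_1$ equals $\Lambda$ and the other three are at most $1/\Lambda$. Nothing is assumed after $t_1$.

Layerwise training that begins with $a_1$ is one example. Another is plain gradient flow, with all rates equal to one, started from $w_1=\Lambda\xi$ and $a_1=1/\Lambda$. By homogeneity, this is the flow from (2) with rates $(\Lambda^2,\Lambda^{-2},1,1)$. Thus $t_1=1/\Lambda$ and $H(t)=\Lambda^2t$.

**Theorem 2.1 (Main result).** *There are absolute constants $c,C,K$ such that the following holds. Let $N\ge C$ be admissible and $f_*=f_N$. With probability at least $1-Ce^{-N/4}$, and surely at infinite width:*

*(a) If only $a_2$ is trained, at rate one, then $\mathcal L(t)\le C(1/t+m^{-1/2})$.*

*(b) For every schedule with a head start $\Lambda\in[N^K,e^{cN}]$,*
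$$\Big|\mathcal L(t)-\frac{\gamma^2}{4}\Big|\le\frac{C\gamma^2}{N}\qquad\text{for all }t\ge t_1\text{ with }H(t)\le e^{cN}.$$

So for exponentially long, the network does essentially no better than the parabola. Theorem 1.1 follows by taking $\varepsilon=\gamma^2/5$, $\Lambda=N^K$, and $N=d$ or $N=\lfloor\log d\rfloor$. We have not optimized the exponents.

The next theorem shows that monotonicity decides whether a head start is harmful.

**Theorem 2.2.** *Fix a polynomial $V$. Let $N\ge C$ be admissible, and let the first layer have a head start $\Lambda\in[N^K,e^{cN}]$, with the same absolute $K$. With the probability stated in Theorem 2.1:*

*(a) Suppose $V'$ has no zero in $[1,3]$. Let $f_*$ be any profile with $\|f_*-V\|_\infty\le2\gamma$ and $\|f_*-V\|_{C^2}\le1$. If only $a_2$ is trained after $t_1$, at rate one, then $\mathcal L(t_1+t)\le C(1/t+1/\Lambda)$.*

*(b) Suppose $V'$ has a simple zero in $(1,3)$. There is a smooth profile $V_N$, depending only on $V$ and $N$, with $\|V_N-V\|_\infty\le\gamma$ and $\|V_N-V\|_{C^2}\le1/N$, such that the following holds. For every profile $f_*$ with $\|f_*-V_N\|_\infty\le c\gamma$, we have $\mathcal L(t)\ge c\gamma^2$ whenever $H(t)\le e^{cN}$.*

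**Corollary 2.3.** *For every profile in a residual subset of the non-monotone functions in $C^2[1,3]$, the following holds at infinite width in infinitely many dimensions $d$. Training only $a_2$ gives $\mathcal L(t)=O(1/t)$, uniformly in $d$. Every schedule with head start $d^K$ has $\mathcal L(t)\ge d^{-61}$ as long as $H(t)\le e^{\sqrt d}$.*

## 3 The Infinite-Width Landscape

The three lemmas of this section do not involve training. They are proved in Appendix B.

A *chart* is a real-analytic map $r:[-1,1]\to[1,3]$ with $r'>0$. Theorem 2.1 needs only the standard chart $r(s)=2+s$. Define
$$\|h\|_r^2=\int_{-1}^1\mathbb E_u\,h(r(s)u)^2\,ds.$$
Then $\|h\|_r\le C\|h\|_2$, and $\|h\|_r^2=2\|h\|_2^2$ for the standard chart. Let $P$ be the orthogonal projection of $F$, in this norm, onto the polynomials in $s$ of degree at most $N$.

**Lemma 3.1.** *If $4\le N\le d$, then $\|\tilde F-P\|_r\le Ce^{-cN}\|a_1\|_2\|w_1\|_2/\sqrt d$.*

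At infinite width $F=\tilde F$, so it suffices to understand polynomial features. The key lemma turns a mean-square bound into a statement about every pair of points. It assumes no bound on $g$ or on the coefficients of $P$.

**Lemma 3.2 (Barrier).** *Let $P$ have degree at most $N$, let $g$ be continuous, and suppose $\int_{-1}^1(g(P(s))-s^2)^2ds\le E$ with $E>0$. Then for all $a,b\in[-1,1]$,*
$$P(a)=P(b)\quad\Longrightarrow\quad|a^2-b^2|\le36\,(N^{20}E)^{1/6}.$$

Call $P$ *folded* if $P(1)-P(0)$ and $P(-1)-P(0)$ are nonzero and have the same sign. By Lemma 3.2, neither difference can vanish while $E\le cN^{-20}$. Below this level, a continuous path of features cannot unfold.

A folded feature is useless for the ripple.

**Lemma 3.3 (Plateau).** *If $P$ is folded and has degree at most $N$, then every continuous $g$ satisfies*
$$\int_{-1}^1\big(g(P(s))-s^2-\gamma\sin(Ms)\big)^2ds\ge(1-C/N)\,\gamma^2.$$

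## 4 The Dynamics of Infinite- and Polynomial-size Networks

We split training at $t_1$. Throughout, $V$ is a fixed polynomial, $N$ is large and admissible, and $f_*$ is radial with $\|f_*-V\|_\infty\le2\gamma$. We work on the event of Lemma A.1, applied to the function $a^*$ of Lemma C.1 with $\tau=\gamma/N$. On this event $\mathcal L(0)\le C$.

### 4.1 Stage 1: Folding the Feature

Before $t_1$, the second layer stays close to the identity, so the problem in $a_1$ is almost convex. The first layer therefore learns $V$. The proof is in Appendix C.

**Lemma 4.1 (Stage 1).** *If $\Lambda\ge N^K$, then at time $t_1$,*
$$\|f-f_*\|_2\le\|f_*-V\|_2+C\gamma/N\qquad\text{and}\qquad\|F-V\|_2\le C\gamma.$$

### 4.2 Stage 2: Staying Folded

The feature remains close to a polynomial for exponentially long. At finite width, this also requires a bound on the discretization error $F-\tilde F$. The proof is in Appendix D.

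**Lemma 4.2 (Stage 2).** *For each chart there is $c_0>0$ such that, at all times,*
$$\mathrm{Lip}(g)\le C(1+H)\qquad\text{and}\qquad\|F-P\|_r\le C(1+H)\,e^{-c_0N}.$$

*Proof of Theorems 2.1(b) and 2.2(b).* Let $r_0$ be a simple zero of $V'$. Write $V(r)=V(r_0)+(r-r_0)^2W(r)$, where $W(r_0)\ne0$. Inverting $r\mapsto(r-r_0)\sqrt{|W(r)|}$ near $r_0$ and rescaling gives a chart with
$$V(r(s))=V(r_0)+\lambda s^2,\qquad0<|\lambda|\le1.$$
Extend the inverse $s(r)$ smoothly to $[1,3]$, and put $V_N=V+\lambda\gamma\sin(Ms(r))$. Since $\gamma M^2=O(N^{-22})$, this profile satisfies the stated bounds. For Theorem 2.1, take $V=(r-2)^2$, the standard chart and $\lambda=1$, so that $V_N=f_N$.

Take $c\le\min(1,c_0/3)$, and consider the interval of times $t\ge t_1$ with $H(t)\le e^{cN}$. On it, Lemma 4.2 gives
$$\|f-g\circ P\|_r\le\gamma/N.\tag{4}$$
Lemma 4.1 and the monotonicity of the loss give $\|f-V\|_2\le C\gamma$. Hence $\hat g=(g-V(r_0))/\lambda$ satisfies
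$$\int_{-1}^1(\hat g(P(s))-s^2)^2ds\le C\gamma^2.$$
By Lemma 3.2, $P(\pm1)\ne P(0)$ throughout the interval.

At time $t_1$, Lemma 4.1 gives $\|P-V(r_0)-\lambda s^2\|_r\le C\gamma$, because projection is a contraction. By Nikolskii's inequality (Appendix A), the uniform distance is at most $CN\gamma$. So $P$ is folded at $t_1$. Since $P$ is continuous in time, it is folded on the whole interval. Lemma 3.3 and (4) now give
$$\|f-V_N\|_r\ge(1-C/N)\,|\lambda|\gamma.\tag{5}$$

In Theorem 2.1, $\mathcal L=\frac14\|f-f_N\|_r^2$, so (5) is the lower bound. The upper bound follows from Lemma 4.1, since $\|f_N-V\|_2=\gamma/\sqrt2$.

In Theorem 2.2(b), (5) and the triangle inequality give $\mathcal L\ge c\gamma^2$ when $c$ is small enough. The loss before $t_1$ is at least the loss at $t_1$. ∎

Stage 2 uses only the Lipschitz constant of $g$. The outer function could be a network of any depth, or be refitted at every moment. As long as (4) holds and the loss stays below $cN^{-20}$, the fold remains.

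The positive statements and Corollary 2.3 are proved in Appendix E.

## 5 Conclusion

In the multilayer mean-field framework, a first layer that starts with a sufficient feature can replace it with one that is insufficient and exponentially hard to leave. So the guarantee of Ren et al. (2023) cannot be extended to all radial targets and unconstrained first layers without restricting the relative speed of the layers.

Three questions remain open. At finite width our proof needs $N\le\log\min(m,d)$, so it does not exclude an escape in time $\mathrm{poly}(d)$ through non-radial features. Our head start is polynomial, and we do not know whether a constant one can cause the same failure. Finally, the barrier uses the order of the real line, and a second hidden feature may remove it.

## A Preliminaries

We use three classical facts (DeVore & Lorentz, 1993). Let $Q$ be a polynomial of degree at most $N$.

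- **Markov.** On an interval $J$, $\max_J|Q'|\le N^2(\max_JQ-\min_JQ)/|J|$.
- **Nikolskii.** $\max_{[-1,1]}|Q|\le(N+1)\|Q\|_{L^2[-1,1]}$.
- **Bernstein.** A function holomorphic and bounded by $1$ on a fixed complex neighborhood of $[-1,1]$ is within $Ce^{-cN}$ of some such $Q$, uniformly on $[-1,1]$.

Write $\xi_x$ for the first $d$ coordinates of $\xi$, and set
$$\kappa(\xi,\xi')=\frac{|\xi_x\cdot\xi_x'|}{d}+\frac{\|\xi_x\|\|\xi_x'\|}{d\sqrt{d-1}}.$$

**Lemma A.1 (Initialization).** *Fix a function $a^*(\xi)$ with $|a^*|\le A$. At finite width, the following hold with probability at least $1-C\min(m,d)^{-1/4}$. At infinite width, (i)–(iii) hold surely.*

*(i) $\mathbb E_{\nu_1}\|\xi\|^2\le Cd$ and $\mathbb E_{\nu_2}\|\zeta\|^4\le C$.*

*(ii) $|g_0(0)|$ and $\sup|g_0'-1|$ are at most $m^{-1/4}$. On every intersection of four half-planes, $\nu_2$ is within $m^{-1/4}$ of the Gaussian measure.*

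*(iii) In $L^2$, the functions $F_0$ and $\mathbb E_{\nu_1}a^*\sigma(\xi\cdot(x,1))$ are within $m^{-1/4}$ and $Am^{-1/4}$, respectively, of their infinite-width values.*

*(iv) $\mathbb E_{\xi,\xi'\sim\nu_1}\kappa(\xi,\xi')^2\le\min(m,d)^{-1/2}$.*

**Lemma A.2 (Training the output weights).** *Let the profiles $\Phi$ and $f_*$ have $C^2$ norm at most $B$, with $|\Phi'|\ge1/B$. Suppose that at time $t_0$ we have $\|a_2\|_2\le B$, and that $\|F-\Phi\|_2$ and $\|w_2-\zeta\|_2$ are at most $\delta\le1$. If only $a_2$ is trained afterwards, at rate one, then on the event of Lemma A.1,*
$$\mathcal L(t_0+t)\le C_B\big(1/t+\delta^2+m^{-1/2}\big).$$

*Proof of Lemma A.1.* Item (i) and the bound on $g_0(0)$ follow from Chebyshev's inequality.

We have $g_0'(z)=\mathbb E_{\nu_2}2\zeta_1^2\sigma'(\zeta_1z+\zeta_2)$, whose Gaussian mean is $1$. Over a VC class with a square-integrable envelope, the uniform deviation of empirical means has expectation $O(m^{-1/2})$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). Apply this to $2\zeta_1^2$ times indicators of open or closed half-planes, and to intersections of four half-planes. Markov's inequality for probabilities then gives (ii).

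The squared errors in (iii) have expectations $O(1/m)$ and $O(A^2/m)$. In (iv), the diagonal terms contribute $O(1/m)$ in expectation and the others $O(1/d)$. The same inequality finishes the proof. ∎

*Proof of Lemma A.2.* Extend $f_*\circ\Phi^{-1}$ to a function $G$ supported in $[-B-1,B+1]$ with $\|G\|_{C^2}\le C_B$. Then $G(z)=\int G''(\beta)\sigma(z-\beta)\,d\beta$ for all $z$.

Let $h=C_Bm^{-1/4}$ with a large constant. We may assume $h\le1$, since the claim is otherwise trivial. At infinite width, let $h>0$ be arbitrarily small. Partition $[-B-1,B+1]$ into intervals $I_k$ of length between $h$ and $2h$, and put
$$S_k=\{\zeta:1\le\zeta_1\le2,\ -\zeta_2/\zeta_1\in I_k\}.$$
By Lemma A.1(ii), $\nu_2(S_k)\ge c_Bh$. Define $a_2^*=(\int_{I_k}G'')/(\zeta_1\nu_2(S_k))$ on $S_k$, and $a_2^*=0$ elsewhere. Then $|a_2^*|\le C_B$, and uniformly in $z$,
$$\mathbb E_{\nu_2}a_2^*\,\sigma(\zeta\cdot(z,1))=G(z)+O_B(h).$$

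Replacing $\zeta$ by $w_2$ changes the left side by at most $C_B\delta(1+|z|)$. Also, $\|G(F)-f_*\|_2\le C_B\delta$. So the weights $a_2^*$ have loss at most $C_B(h^2+\delta^2)$. The loss is convex in $a_2$, so after time $t$ it exceeds this value by at most $\|a_2(t_0)-a_2^*\|_2^2/(2t)$. ∎

## B The Landscape

*Proof of Lemma 3.1.* Consider one neuron with input weight $w\in\mathbb R^d$ and bias $b$. If $w=0$ it is constant, so by homogeneity take $\|w\|=1$. Let
$$h(r)=\mathbb E_u\sigma(ru_1+b)-\sigma(b).$$
On $[1,3]$, both $|h|$ and $|h'|$ are at most $3/\sqrt d$. The density of $u_1$ is $c_d(1-t^2)_+^{(d-3)/2}$ with $c_d\le\sqrt d$. Hence
$$h''(r)=c_d\,\frac{b^2}{r^3}\Big(1-\frac{b^2}{r^2}\Big)_+^{(d-3)/2}.$$

Suppose first that $|b|\le1/4$. Then $h''$ extends holomorphically to the convex set
$$U=\{z:3/4<\operatorname{Re}z<4,\ |\arg z|<\pi/8\}.$$
For $z\in U$, the number $y=b^2/z^2$ satisfies $|y|\le1/9$ and $\operatorname{Re}y\ge|y|/\sqrt2$. Therefore $|1-y|^2\le1-|y|$, and
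$$|h''(z)|\le C\sqrt d\,|y|\,e^{-(d-3)|y|/4}\le C/\sqrt d.$$
Integrating twice from $z=2$ extends $h$ to $U$ with $|h|\le C/\sqrt d$.

If $|b|>1/4$, then $|h''|\le\sqrt d\,(1-1/144)^{(d-3)/2}$ on $[1,3]$. So $h$ is within $Ce^{-cd}/\sqrt d$ of its tangent line at $2$. That line is bounded by $C/\sqrt d$ on $U$.

The chart maps a fixed complex neighborhood of $[-1,1]$ into $U$. In both cases, Bernstein's theorem and $N\le d$ show that $h(r(s))$ is within $Ce^{-cN}/\sqrt d$ of a polynomial of degree at most $N$. Projection is linear, and $F$ and $\tilde F$ have the same projection. Averaging over neurons and applying Cauchy–Schwarz proves the lemma. ∎

*Proof of Lemma 3.2.* Put $\ell=(4N^2E)^{1/3}$. The claim is trivial if $\ell>1$. It is also trivial if $P$ is constant, since then $E\ge8/45$. Otherwise, define the bad set
$$\mathcal B=\{s\in[-1,1]:|g(P(s))-s^2|>\ell\},\qquad|\mathcal B|\le\frac{E}{\ell^2}=\frac{\ell}{4N^2}.$$

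An equation $P=z$ has at most $N$ solutions. It suffices to show that consecutive solutions $a<b$ satisfy
$$|a^2-b^2|\le28N^2\sqrt\ell,\tag{6}$$
because $28N^3\sqrt\ell\le36(N^{20}E)^{1/6}$. This is clear if $b-a\le\ell$, so assume $b-a>\ell$. By symmetry, we may assume that $P>z$ on $(a,b)$ and that
$$\max_{[a,a+\ell]}(P-z)\le\max_{[b-\ell,b]}(P-z)=:\Delta.$$

Let $J'=[b-\ell,b]$. By continuity, there is an interval $J=[a,a']$ with $a+\ell\le a'\le b$ and $\max_J(P-z)=\Delta$. Both intervals have length at least $\ell$, and
$$P(J)=P(J')=[z,z+\Delta].$$

Markov's inequality gives $|P'|\le N^2\Delta/|J|$ on $J$, and likewise on $J'$. So $P(\mathcal B\cap J)$ and $P(\mathcal B\cap J')$ each have measure at most $\Delta/4$. Remove them from $[z,z+\Delta]$, and call the remainder $Z$. Then $|Z|\ge\Delta/2$. The set $S=J\cap P^{-1}(Z)$ maps onto $Z$, so the same derivative bound gives
$$|S|\ge|J|/(2N^2).$$

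Each $s\in S$ has a partner $s'\in J'$ with $P(s')=P(s)$, and neither point lies in $\mathcal B$. Hence $|s^2-s'^2|\le2\ell$, and so $|s^2-b^2|\le4\ell$. The set of all $s$ with the last property has measure at most $6\sqrt\ell$. Therefore $|J|\le12N^2\sqrt\ell$.

Finally, for any $s\in S$,
$$|a^2-b^2|\le|a^2-s^2|+4\ell\le2|J|+4\ell.$$
This proves (6). ∎

*Proof of Lemma 3.3.* Let $R(s)=g(P(s))-s^2-\gamma\sin(Ms)$. We may assume that $N$ is large, that $\int R^2\le\gamma^2$, and that $P(\pm1)>P(0)$. Lemma 3.2 with $E=4\gamma^2$ gives
$$P(a)=P(b)\quad\Longrightarrow\quad|a^2-b^2|\le N^{-6}.\tag{7}$$

*Step 1: mirror points.* By (7), $P\ne P(0)$ on $[1/N,1]$ and $P\ne P(-1)$ on $[0,1-1/N]$. So every $b\in[1/N,1-1/N]$ satisfies $P(0)<P(b)<P(-1)$. It therefore has a partner $a\in(-1,0)$ with $P(a)=P(b)$. By (7), every such partner satisfies
$$|a+b|\le N^{-5}.\tag{8}$$

*Step 2: regular periods.* Let $Q(s)=P(s)-P(-s)$. Consider the periods $I=[jN^{-4},(j+1)N^{-4}]$ of the ripple that lie in $[1/N,1-1/N]$. Call $I$ *regular* if it is at distance at least $N^{-2}$ from all complex zeros of $P'(s)$, $P'(-s)$ and $Q(s)$. We omit $Q$ if it vanishes identically.

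There are at most $3N$ zeros, so the regular periods have total length $1-O(1/N)$. Let $I^+$ be the $2N^{-5}$-neighborhood of a regular period. On $I^+$, each of these polynomials has logarithmic derivative at most $2N^3$ in absolute value. Each is therefore constant on $I^+$ up to a factor $1+O(1/N)$.

*Step 3: the partner map.* For $b\in I$, (8) places $-a$ in $I^+$. So the partner $a=a(b)$ is unique and smooth, with $a'(b)=P'(b)/P'(a)$. By Step 2, this derivative is constant up to a factor $1+O(1/N)$. By (8), its average over $I$ is $-1+O(1/N)$. Hence
$$a'(b)=-1+O(1/N).\tag{9}$$
The map $a(\cdot)$ is injective on the union of the regular periods. Indeed, two points with the same partner lie in a common $I^+$ by (8), and $P$ is strictly monotone there.

By the mean value theorem,
$$Q(b)=P(a)-P(-b)=P'(y)(a+b)$$
for some $y$ with $-y\in I^+$. Thus $b^2-a^2=(b-a)Q(b)/P'(y)$. All three factors are constant on $I$ up to a factor $1+O(1/N)$. So there is a number $q_I$, possibly zero, with $b^2-a^2=q_I(1+O(1/N))$ on $I$.

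*Step 4: the residual.* By (8), $\sin(Ma)=-\sin(Mb)+O(1/N)$. Since $g(P(a))=g(P(b))$,
$$R(a)-R(b)=q_I+2\gamma\sin(Mb)+O\big((|q_I|+\gamma)/N\big).$$
Over a full period, the sine is orthogonal to constants. The mean square of the right side on $I$ is therefore at least $(1-C/N)(q_I^2+2\gamma^2)$. It follows that
$$\int_I\big(R(a(b))^2+R(b)^2\big)\,db\ge\frac12\int_I\big(R(a(b))-R(b)\big)^2db\ge(1-C/N)\,\gamma^2|I|.$$
Sum over the regular periods, and change variables in the first term using (9) and injectivity. This gives $\int_{-1}^1R^2\ge(1-C/N)\gamma^2$. ∎

## C Stage 1

We use a standard comparison with fixed reference weights (see, e.g., Ji & Telgarsky, 2020). The first lemma supplies these weights, and the second keeps $g$ near the identity.

**Lemma C.1.** *For $0<\tau<1/2$ there is a function $a^*(\xi)$ with $|a^*|\le C\tau^{-11}$ such that, for Gaussian $\xi$, the function $\mathbb E\,a^*\sigma(\xi\cdot(x,1))$ is within $C\tau$ of $V(\|x\|)$ whenever $1\le\|x\|\le3$.*

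**Lemma C.2.** *Suppose $a_2$ and $w_2$ are within $\delta\le1$ of their initial values in $L^2$. Then $|g(0)|$ and $\sup|g'-1|$ are at most $C(\delta^{1/4}+m^{-1/8})$.*

*Proof of Lemma C.1.* Let $Z$ be a standard Gaussian with density $p$, and put $h_\beta(r)=\mathbb E\,\sigma(rZ-\beta)$. The weights $a^*=k(-\xi_{d+1})/p(\xi_{d+1})$ compute $\int k(\beta)h_\beta(r)\,d\beta$. By linearity, it suffices to treat monomials.

We have $1=h_{-1}-h_1$ and $r=\sqrt{2\pi}\,h_0$. The function $h_\beta$ is $1$-Lipschitz in $\beta$. Spreading these point masses over intervals of length $\tau$ gives error $O(\tau)$ and $|a^*|\le C/\tau$.

For $j\ge2$,
$$\int_0^\infty\beta^{j-2}h_\beta(r)\,d\beta=\frac{\mathbb E\,\sigma(Z)^j}{j(j-1)}\,r^j.$$
For $\beta\ge0$ we have $h_\beta(r)\le3e^{-\beta^2/18}$. So truncating the integral at $B=\sqrt{20\log(1/\tau)}$ costs $O(\tau)$. The resulting weights satisfy $|a^*|\le CB^{j-2}e^{B^2/2}\le C\tau^{-11}$. ∎

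*Proof of Lemma C.2.* Cauchy–Schwarz gives $|g(0)-g_0(0)|\le C\delta$. Next, write
$$g'(z)=\mathbb E_{\nu_2}\,a_2w_{2,1}\,\sigma'(w_2\cdot e),\qquad e=(z,1)/\|(z,1)\|.$$
Replacing $a_2w_{2,1}$ by $2\zeta_1^2$ costs at most $C\delta$. The factor $\sigma'$ can differ from its initial value only where $|\zeta\cdot e|\le\|w_2-\zeta\|$. This set has measure at most
$$\nu_2\big(|\zeta\cdot e|\le\sqrt\delta\big)+\nu_2\big(\|w_2-\zeta\|>\sqrt\delta\big)\le\sqrt\delta+m^{-1/4}+\delta.$$
Cauchy–Schwarz and Lemma A.1(i), (ii) complete the proof. ∎

*Proof of Lemma 4.1.* Take $K=800$ and $\tau=\gamma/N=N^{-31}$. Lemma C.1 gives $|a^*|\le A=CN^{341}$.

On $[0,t_1]$, (3) shows that $w_1$, $a_2$ and $w_2$ move by at most $\delta=CN^{-400}$. Since $m\ge e^N$, Lemma C.2 gives
$$|g'(z)-1|\le\tau,\qquad|g(z)-z|\le\tau(1+|z|).$$
The loss is bounded, so $\|F\|_2\le C$ and $\|f-F\|_2\le C\tau$.

Let $F^*$ be the current first layer with $a_1$ replaced by $a^*$. By Lemmas C.1 and A.1(iii),
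$$\|F^*-V\|_2\le C\tau+Am^{-1/4}+4A\delta\le C\tau.$$
Therefore
$$g'(F)(F-F^*)=(f-f_*)+(f_*-V)+e,\qquad\|e\|_2\le C\tau.$$

Put $R=\|f-f_*\|_2$ and $\mu=\|f_*-V\|_2+C\tau$. Then
$$\frac{d}{dt}\,\frac12\|a_1-a^*\|_2^2=-\eta_{a_1}\,\mathbb E_x\big[(f-f_*)\,g'(F)(F-F^*)\big]\le-\eta_{a_1}R\,(R-\mu).$$
Suppose $R(t_1)>\mu+\tau$. Since $R$ is non-increasing, $R(R-\mu)\ge\tau^2$ on all of $[0,t_1]$. Integrating gives
$$N^{738}\le\Lambda\tau^2\le\tfrac12(1+A)^2\le CN^{682},$$
which is false for large $N$. This proves the first claim. The second follows from it, since $\|f-F\|_2\le C\tau$. ∎

## D Stage 2

*Proof of Lemma 4.2.* By (3) and Lemma A.1(i), each of $\|a_1\|_2$, $\|w_1\|_2/\sqrt d$, $\|a_2\|_2$ and $\|w_2\|_2$ is at most $C\sqrt{1+H}$. This bounds $\mathrm{Lip}(g)$. By Lemma 3.1 it also bounds $\|\tilde F-P\|_r$, which settles the infinite-width case.

At finite width, it remains to bound $\|F-\tilde F\|_2$. Let $F^\circ$ be obtained from $F$ by resetting the first $d$ coordinates of $w_1$ to $\xi_x$, keeping the current biases and output weights. Since $\mathbb E\,xx^\top\preceq(9/d)I$,
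$$\|F-F^\circ\|_2\le\frac{3\|a_1\|_2\|w_1-\xi\|_2}{\sqrt d}\le\frac{C(1+H)}{\sqrt d}.$$

Let $\psi_\xi$ be the activation of neuron $\xi$ in $F^\circ$ minus its spherical average. On each sphere, $\psi_\xi$ is a zonal function with mean zero and $L^2$ norm at most $3\|\xi_x\|/\sqrt d$, whatever the bias is.

Zonal harmonics of different degrees are orthogonal. Two normalized zonal harmonics of degree $k$, whose axes have inner product $t$, have inner product
$$\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^k,$$
where $U$ is a coordinate of a uniform point on $\mathbb S^{d-2}$ (Atkinson & Han, 2012, Chapter 2). For $k\ge1$, this is at most $|t|+\mathbb E|U|\le|t|+(d-1)^{-1/2}$ in absolute value. Expanding in harmonics gives $|\langle\psi_\xi,\psi_{\xi'}\rangle|\le9\kappa(\xi,\xi')$.

By Cauchy–Schwarz and Lemma A.1(iv),
$$\|F^\circ-\tilde F^\circ\|_2^2\le9\|a_1\|_2^2\,(\mathbb E\kappa^2)^{1/2}\le C(1+H)\min(m,d)^{-1/4}.$$
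Subtracting the spherical average is an orthogonal projection, and $\min(m,d)\ge e^N$. Hence $\|F-\tilde F\|_2\le C(1+H)e^{-N/8}$. ∎

## E The Remaining Statements

*Proof of Theorem 2.1(a).* The $C^2$ norm of $f_N$ is bounded uniformly in $N$. Apply Lemma A.2 at time zero, with $\Phi(r)=\sqrt{(1+r^2)/2\pi}$ and $\delta=m^{-1/4}$. ∎

*Proof of Theorem 2.2(a).* Use the standard chart, and let $\Phi(r)=P(r-2)$ at time $t_1$. For $N\ge\deg V$, Lemma 4.1 gives $\|\Phi-V\|_2\le C\gamma$. The inequalities of Nikolskii and Markov then give $\|\Phi-V\|_{C^2}\le CN^5\gamma$. So $\Phi$ has bounded $C^2$ norm, and $\Phi'$ is bounded away from zero.

By Lemma 4.2, $\|F-\Phi\|_2\le C\Lambda e^{-c_0N}\le\Lambda^{-1/2}$ when $c$ is small. By (3), $\|w_2-\zeta\|_2\le C\Lambda^{-1/2}$ and $\|a_2\|_2\le C$. Since $m^{-1/2}\le1/\Lambda$, Lemma A.2 gives the claim. ∎

*Proof of Corollary 2.3.* The upper bound is Lemma A.2.

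The non-monotone profiles form an open set $\mathcal U\subset C^2[1,3]$. Polynomials $V$ whose derivative has a simple zero in $(1,3)$ are dense in $\mathcal U$. To see this, approximate a profile by a polynomial, and add a small linear term that makes all zeros of its derivative simple.

For each such $V$ and all sufficiently large $d$, Theorem 2.2(b) with $N=d$ gives the claimed lower bound on an open neighborhood of $V_d$. Moreover, $V_d\to V$ in $C^2$. Hence, for each $n$, the profiles satisfying the lower bound in some dimension $d\ge n$ contain an open dense subset of $\mathcal U$. The intersection of these sets over $n$ is residual. ∎
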